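\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thrm}{Theorem}[section]
\newtheorem{Lem}[Thrm]{Lemma}
\newtheorem{Cor}[Thrm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ckk}{C^{k,k}(\ol\Theta\times\ol\Theta)}
\renewcommand{\epsilon}{\varepsilon}

\title{A Short Proof of the Sobolev-Mercer Theorem\\ by Local Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Theta\subset\R^d$ be open and bounded, and let $h$ be a positive definite kernel on $\Theta$ whose mixed derivatives of order at most $k$ in each variable are uniformly continuous. Rademacher recently proved that the eigenfunction expansion of $h$ in the Sobolev space $H^k(\Theta)$ converges uniformly, together with all of these derivatives. We give a short, self-contained proof of this theorem under the same hypotheses. It applies one elementary inequality for quadratic forms to averages over two concentric balls. It uses no form of Mercer's theorem, no nuclearity, no reproducing kernel Hilbert space, and neither Dini's theorem nor the Arzel\`a-Ascoli theorem. The same argument bounds the uniform error in terms of the first omitted eigenvalue, a modulus of continuity of the derivatives of $h$, and the volume that $\Theta$ occupies in small balls.
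\end{abstract}

\section{Introduction}\label{Sec:Introduction}

The spectral theorem expands a symmetric kernel in the mean square sense. Mercer \cite{Mercer} discovered that continuity and positive definiteness make this expansion uniform, and Rademacher \cite{Rademacher} has carried the result over from $L^2$ to Sobolev spaces. The purpose of this note is to obtain the Sobolev version directly from the spectral theorem, by a single estimate. We first recall both statements.

\paragraph{Mercer's theorem.}
A real kernel $h$ is \emph{positive definite} if $h(x,y)=h(y,x)$ and
\begin{equation}\label{Eq:PD}
	\sum_{i,j\leq n} c_i\,c_j\,h(x_i,x_j)\geq 0
\end{equation}
for every finite choice of points $x_i$ and real numbers $c_i$. For a continuous kernel of this kind on a compact interval, Mercer showed that
\begin{equation}\label{Eq:Expansion}
	h(x,y)=\sum_j \lambda_j\,e_j(x)\,e_j(y)
\end{equation}
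holds absolutely and uniformly, with $(\lambda_j,e_j)$ running through the eigensystem of the integral operator that $h$ induces on $L^2$.

\paragraph{The refined Mercer theorem.}
Now let $\Theta\subset\R^d$ be open and bounded, let $k\in\N_0$, and let $h$ be a positive definite kernel whose derivatives $\partial^{[\alpha,\beta]}h=\partial_x^\alpha\partial_y^\beta h$ are uniformly continuous on $\Theta\times\Theta$ for $|\alpha|,|\beta|\leq k$. Rademacher replaces the integral operator by the \emph{kernel operator of order $k$},
\begin{equation}\label{Eq:Operator}
	[T_hf](y)=\ip{h(\cdot,y)}{f}_{H^k}
	=\sum_{|\alpha|\leq k}\int_\Theta \partial^{[\alpha,0]}h(x,y)\,f^{(\alpha)}(x)\,dx,
	\qquad f\in H^k(\Theta).
\end{equation}
His main result \cite[Theorem 3.6]{Rademacher} makes three assertions. The operator $T_h$ is compact on $C^k(\Theta)\cap H^k(\Theta)$ with the Sobolev norm. Its eigenfunctions for non-zero eigenvalues lie in $C^k(\ol\Theta)$. And with this eigensystem, \eqref{Eq:Expansion} holds uniformly on $\ol\Theta\times\ol\Theta$ after any $\partial^{[\alpha,\beta]}$ with $|\alpha|,|\beta|\leq k$ is applied term by term. Nothing is required of the boundary of $\Theta$, and $k$ is unrelated to $d$.

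\paragraph{Relevant literature.}
The classical proof of Mercer's theorem (e.g., \cite{RieszNagy}) has four stages. One bounds the partial sums on the diagonal, deduces uniform convergence in each variable separately, identifies the limit, and applies Dini's theorem. A second approach constructs the reproducing kernel Hilbert space (RKHS) of $h$ and obtains pointwise convergence from Parseval's identity there; see Steinwart and Scovel \cite{SteinwartScovel} and the survey of Gheondea \cite{Gheondea}. Termwise differentiation of the $L^2$-expansion goes back to Kadota \cite{Kadota}. It can also be derived from the reproducing property for derivatives \cite{Zhou}, as in Takhanov \cite{Takhanov}.

The only proof of the refined theorem that we know in the literature is the original one. It runs through the four classical stages for every derivative. In addition it uses a characterization of Hilbert-Schmidt operators on $H^k(\Theta)$, the Arzel\`a-Ascoli and Meyers-Serrin theorems, and a lemma stating that $T_h$ is non-negative and nuclear. That lemma rests in turn on the differentiated $L^2$-expansion or on sample path regularity of Gaussian fields. One could instead apply the matrix-valued Mercer theorem of De Vito, Umanit\`a and Villa \cite[Theorem 4.1]{DeVito} to $(\partial^{[\alpha,\beta]}h)_{\alpha,\beta}$, after checking that this kernel is positive definite and matching the two eigenvalue problems. The work is then done inside the quoted theorem, by a vector-valued RKHS, its compact embedding into $L^2$, and Dini's theorem.

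Our ingredients have the following precedents. Testing a kernel against functions concentrated near a point is already in \cite{Mercer}, and Brislawn \cite{Brislawn} used local averages of kernels to compute traces. Identity \eqref{Eq:Testing} below appears, for covariance operators, in the proof of \cite[Lemma 4.2]{Rademacher}. The splitting in \eqref{Eq:Idea} is the familiar one of real interpolation \cite{BerghLofstrom}. Closest in spirit is Takhanov \cite{Takhanov}, who bounds the remainder of the $L^2$-expansion by playing its smallness in an integral norm against the regularity it inherits from $h$. His bounds concern differentiable kernels on Lipschitz domains, and they take Mercer's theorem and the Gagliardo-Nirenberg inequality as input. Our point is that an elementary estimate of this type can \emph{replace} the convergence proof, for all $k$ at once.

\paragraph{Contributions and outline.}
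Let $R_m$ be what is left of $T_h$ after its first $m$ eigenpairs are removed. Then $0\leq R_m\leq T_h$ and $R_m$ has norm $\lambda_{m+1}$, so that
\begin{equation}\label{Eq:Idea}
	\ip{R_ma}{a}_{H^k}\leq 2\,\ip{T_h(a-b)}{a-b}_{H^k}+2\,\lambda_{m+1}\|b\|_{H^k}^2,
	\qquad a,b\in H^k(\Theta).
\end{equation}
We let $b$ represent the average of a derivative over a fixed small ball, and $a$ its average over a concentric ball that shrinks to a point. The left side tends to a point value of the differentiated remainder. On the right, the first term does not involve $m$ and is small by uniform continuity, while the second tends to zero with $\lambda_{m+1}$. This gives the convergence, its uniformity and the value of the limit at the same time.

Section \ref{Sec:Preliminaries} fixes notation. The whole proof consists of Lemma \ref{Lem:Operator} and Theorem \ref{Thrm:Mercer} in Section \ref{Sec:Expansions}. Nuclearity and the trace formula then come out as consequences (Corollary \ref{Cor:Trace}), as do rates of convergence under additional hypotheses (Corollary \ref{Cor:Rates}). Section \ref{Sec:Application} shows that our error bound has the exact order for integrated Brownian motion.

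\section{Preliminaries}\label{Sec:Preliminaries}

We keep the notation of \cite{Rademacher} where possible. Fix $k\in\N_0$ and a non-empty, open, bounded set $\Theta\subset\R^d$. All functions are real-valued, and $\alpha,\beta\in\N_0^d$ always denote multi-indices of degree at most $k$. Classical derivatives are written $f^{[\alpha]}$ and weak derivatives $f^{(\alpha)}$.

\paragraph{Operator theory.}
Two standard facts about Hilbert spaces are needed (e.g., \cite{RieszNagy}). First, every bounded sequence has a weakly convergent subsequence. Second, by the spectral theorem, a compact, self-adjoint, non-negative operator has the form
\begin{equation}\label{Eq:Spectral}
	Tf=\sum_{j\geq1}\lambda_j\,\ip{f}{e_j}\,e_j,
	\qquad \lambda_1\geq\lambda_2\geq\ldots,\quad \lambda_j\to0,
\end{equation}
where the $\lambda_j$ are its positive eigenvalues, repeated by multiplicity, and the $e_j$ are any corresponding orthonormal eigenvectors. We call $(\lambda_j,e_j)_j$ an \emph{eigensystem} of $T$. If $T$ has finite rank $N$, we put $\lambda_j=0$ and $e_j=0$ for $j>N$.

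\paragraph{Spaces of continuous functions.}
We write $f\in C^k(\ol\Theta)$ if all $f^{[\alpha]}$ exist and are uniformly continuous on $\Theta$, and $g\in\Ckk$ if all $\partial^{[\alpha,\beta]}g$ exist and are uniformly continuous on $\Theta\times\Theta$. Such derivatives are bounded, do not depend on the order of differentiation, and are identified with their continuous extensions to the closure. The continuous functions with compact support in $\Theta$ form the dense subspace $C_c(\Theta)$ of $L^2(\Theta)$.

\paragraph{Sobolev spaces.}
From now on, inner products and norms without subscript are those of the Hilbert space $H^k(\Theta)$, so that $\ip{f}{g}=\sum_{\alpha}\int_\Theta f^{(\alpha)}g^{(\alpha)}\,dx$. As in \cite{Rademacher}, $H_0^k(\Theta)$ stands for $C^k(\Theta)\cap H^k(\Theta)$ with this inner product; the subscript does not indicate a boundary condition. Thus $C^k(\ol\Theta)\subseteq H_0^k(\Theta)\subseteq H^k(\Theta)$. The map $D_\alpha\colon H^k(\Theta)\to L^2(\Theta)$, $f\mapsto f^{(\alpha)}$, has norm at most one. Hence its adjoint satisfies
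\begin{equation}\label{Eq:Adjoint}
	\ip{f}{D_\alpha^*u}=\int_\Theta f^{(\alpha)}(x)\,u(x)\,dx,
	\qquad \|D_\alpha^*u\|\leq\|u\|_{L^2}.
\end{equation}

\paragraph{Local averages.}
Let $\BB_\delta(x)$ be the open ball of radius $\delta>0$ about $x$. For $x\in\ol\Theta$ the set $\Theta\cap\BB_\delta(x)$ is open and non-empty. Its volume is therefore a positive continuous function of $x$ on the compact set $\ol\Theta$, and
\[
	\nu(\delta):=\min_{x\in\ol\Theta}\vol\big(\Theta\cap\BB_\delta(x)\big)>0.
\]
We denote by $u_{x,\delta}$ the uniform probability density on $\Theta\cap\BB_\delta(x)$. It satisfies $\|u_{x,\delta}\|_{L^2}^2\leq1/\nu(\delta)$.

\section{Sobolev-Mercer Expansions}\label{Sec:Expansions}

\subsection{Kernel Operators of Order $k$}

For any $g\in\Ckk$, define $T_g$ as in \eqref{Eq:Operator}. The next lemma shows that each derivative of $g$ can be read off from the bilinear form of $T_g$.

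\begin{Lem}\label{Lem:Operator}
Let $g\in\Ckk$.
\begin{itemize}
	\item[(a)] $T_g$ maps $H^k(\Theta)$ into $C^k(\ol\Theta)$ and is compact both on $H^k(\Theta)$ and on $H_0^k(\Theta)$.
	\item[(b)] For $u,v\in L^2(\Theta)$ and $|\alpha|,|\beta|\leq k$,
	\begin{equation}\label{Eq:Testing}
		\ip{T_gD_\alpha^*u}{D_\beta^*v}
		=\int_\Theta\int_\Theta\partial^{[\alpha,\beta]}g(x,y)\,u(x)\,v(y)\,dx\,dy.
	\end{equation}
	\item[(c)] If $g$ is positive definite, then $T_g$ is self-adjoint and non-negative on $H^k(\Theta)$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) The derivatives of $g$ are bounded and uniformly continuous, and each $f^{(\alpha)}$ is integrable. Differentiating \eqref{Eq:Operator} under the integral therefore gives $T_gf\in C^k(\ol\Theta)$ and
\begin{equation}\label{Eq:Derivative}
	[T_gf]^{[\beta]}(y)=\ip{\partial^{[0,\beta]}g(\cdot,y)}{f}.
\end{equation}
A bounded sequence in $H^k(\Theta)$ has a subsequence $(f_n)$ with a weak limit $f$. By \eqref{Eq:Derivative}, $[T_gf_n]^{[\beta]}\to[T_gf]^{[\beta]}$ pointwise and boundedly, so $\|T_gf_n-T_gf\|\to0$ by dominated convergence. Since the limit $T_gf$ lies in $H_0^k(\Theta)$, this proves compactness on both spaces.

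(b) By \eqref{Eq:Derivative} and \eqref{Eq:Adjoint}, $[T_gD_\alpha^*u]^{[\beta]}(y)=\int_\Theta\partial^{[\alpha,\beta]}g(x,y)\,u(x)\,dx$. Integrate this against $v$ and use \eqref{Eq:Adjoint} again.

(c) The subspace $D_0^*C_c(\Theta)$ is dense in $H^k(\Theta)$, because a function $f$ orthogonal to it has $\int_\Theta fu\,dx=0$ for all $u\in C_c(\Theta)$ and so vanishes. It thus suffices to check that the form \eqref{Eq:Testing} with $\alpha=\beta=0$ is symmetric and non-negative on $C_c(\Theta)$. It is symmetric because $g$ is. For $u=v$ it is the limit, as $\eta\to0$, of the Riemann sums $\eta^{2d}\sum_{x,y\in\Theta\cap\eta\Z^d}g(x,y)u(x)u(y)$, which are non-negative by \eqref{Eq:PD}.
\end{proof}

\subsection{Uniform Convergence of the Spectral Expansion}

Let $h\in\Ckk$ be positive definite. By Lemma \ref{Lem:Operator}, $T_h$ has an eigensystem $(\lambda_j,e_j)_j$ in $H^k(\Theta)$. For $m\in\N_0$ and $\delta>0$ put
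\begin{align*}
	r_m(x,y)&:=h(x,y)-\sum_{j\leq m}\lambda_j\,e_j(x)\,e_j(y),\\
	\omega(\delta)&:=\max_{|\alpha|\leq k}\ \sup_{x\in\ol\Theta}\ \sup_{s,t\in\Theta\cap\BB_\delta(x)}
	\big|\partial^{[\alpha,\alpha]}h(s,t)-\partial^{[\alpha,\alpha]}h(x,x)\big|.
\end{align*}
Uniform continuity gives $\omega(\delta)\to0$ as $\delta\to0$. The following is \cite[Theorem 3.6]{Rademacher}, supplemented by the bound \eqref{Eq:Bound}.

\begin{Thrm}[Refined Mercer theorem]\label{Thrm:Mercer}
Let $\Theta\subset\R^d$ be non-empty, open and bounded, let $k\in\N_0$, and let $h\in\Ckk$ be positive definite. Then $T_h$ is compact on $H_0^k(\Theta)$, every $e_j$ belongs to $C^k(\ol\Theta)$, and
\[
	\Delta_m:=\max_{|\alpha|,|\beta|\leq k}\ \sup_{x,y\in\ol\Theta}
	\Big|\partial^{[\alpha,\beta]}h(x,y)-\sum_{j\leq m}\lambda_j\,e_j^{[\alpha]}(x)\,e_j^{[\beta]}(y)\Big|
\]
tends to zero as $m\to\infty$. More precisely, for all $m\in\N_0$ and $\delta>0$,
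\begin{equation}\label{Eq:Bound}
	\Delta_m\leq 8\,\omega(\delta)+\frac{2\,\lambda_{m+1}}{\nu(\delta)}.
\end{equation}
\end{Thrm}

\begin{proof}
\emph{Step 1 (The remainder operator).}
Lemma \ref{Lem:Operator}(a) gives the compactness, and also $e_j=\lambda_j^{-1}T_he_j\in C^k(\ol\Theta)$ whenever $\lambda_j>0$. Hence $r_m\in\Ckk$. By \eqref{Eq:Operator} and \eqref{Eq:Spectral}, its kernel operator is
\[
	R_m:=T_{r_m}=\sum_{j>m}\lambda_j\,\ip{\cdot}{e_j}\,e_j,
\]
which is self-adjoint and non-negative. For $a,b\in H^k(\Theta)$, Bessel's inequality yields
\begin{equation}\label{Eq:Split}
\begin{split}
	\ip{R_ma}{a}=\sum_{j>m}\lambda_j\ip{a}{e_j}^2
	&\leq2\sum_{j>m}\lambda_j\ip{a-b}{e_j}^2+2\sum_{j>m}\lambda_j\ip{b}{e_j}^2\\
	&\leq2\,\ip{T_h(a-b)}{a-b}+2\,\lambda_{m+1}\|b\|^2.
\end{split}
\end{equation}

\emph{Step 2 (Comparison of two averages).}
Let $x\in\ol\Theta$, $|\alpha|\leq k$ and $0<\epsilon\leq\delta$, and take
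\[
	a=D_\alpha^*u_{x,\epsilon},\qquad b=D_\alpha^*u_{x,\delta}.
\]
Then $\|b\|^2\leq1/\nu(\delta)$ by \eqref{Eq:Adjoint}. The function $w=u_{x,\epsilon}-u_{x,\delta}$ vanishes outside $\BB_\delta(x)$ and satisfies $\int_\Theta w=0$ and $\int_\Theta|w|\leq2$. We may therefore subtract a constant from the kernel in \eqref{Eq:Testing}, which gives
\[
	\ip{T_h(a-b)}{a-b}
	=\int_\Theta\int_\Theta\big[\partial^{[\alpha,\alpha]}h(s,t)-\partial^{[\alpha,\alpha]}h(x,x)\big]\,w(s)\,w(t)\,ds\,dt
	\leq4\,\omega(\delta).
\]
So \eqref{Eq:Split} shows $\ip{R_ma}{a}\leq E$, where $E$ denotes the right side of \eqref{Eq:Bound}. Note that $E$ does not depend on $x$, $\alpha$ or $\epsilon$.

\emph{Step 3 (Passage to the limit).}
By Step 2 and the Cauchy-Schwarz inequality for the form $\ip{R_m\,\cdot}{\cdot}$,
\[
	\big|\ip{R_mD_\alpha^*u_{x,\epsilon}}{D_\beta^*u_{y,\epsilon}}\big|\leq E
	\qquad\text{for all }x,y\in\ol\Theta\text{ and }|\alpha|,|\beta|\leq k.
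\]
By \eqref{Eq:Testing} with $g=r_m$, this inner product is the average of the continuous function $\partial^{[\alpha,\beta]}r_m$ over $(\Theta\cap\BB_\epsilon(x))\times(\Theta\cap\BB_\epsilon(y))$. Letting $\epsilon\to0$ gives $|\partial^{[\alpha,\beta]}r_m(x,y)|\leq E$, which is \eqref{Eq:Bound}. Since $\lambda_{m+1}\to0$, we obtain $\limsup_m\Delta_m\leq8\,\omega(\delta)$ for every $\delta>0$, and hence $\Delta_m\to0$.
\end{proof}

The rest of the note draws consequences. The first one recovers absolute convergence and the trace formula of \cite[Corollary 3.7]{Rademacher}.

\begin{Cor}\label{Cor:Trace}
Under the hypotheses of Theorem \ref{Thrm:Mercer}, the series $\sum_j\lambda_j|e_j^{[\alpha]}(x)\,e_j^{[\beta]}(y)|$ converges uniformly on $\ol\Theta\times\ol\Theta$ for $|\alpha|,|\beta|\leq k$, and
\begin{equation}\label{Eq:Trace}
	\sum_{j>m}\lambda_j=\sum_{|\alpha|\leq k}\int_\Theta\partial^{[\alpha,\alpha]}r_m(x,x)\,dx,
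	\qquad m\in\N_0.
\end{equation}
In particular, $T_h$ is nuclear with trace $\sum_{|\alpha|\leq k}\int_\Theta\partial^{[\alpha,\alpha]}h(x,x)\,dx$.
\end{Cor}

\begin{proof}
The theorem gives $\sum_{j>m}\lambda_j|e_j^{[\alpha]}(x)|^2=\partial^{[\alpha,\alpha]}r_m(x,x)\leq\Delta_m$. The first claim follows by the Cauchy-Schwarz inequality. For \eqref{Eq:Trace}, integrate over $\Theta$ and sum over $\alpha$. The last claim is the case $m=0$.
\end{proof}

\begin{Cor}\label{Cor:Rates}
Assume the hypotheses of Theorem \ref{Thrm:Mercer}.
\begin{itemize}
	\item[(a)] Suppose there are $L,c,\gamma>0$ with $\omega(\delta)\leq L\delta^\gamma$ and $\nu(\delta)\geq c\,\delta^d$ for $0<\delta\leq1$. Then, as soon as $\lambda_{m+1}\leq1$,
	\[
		\Delta_m\leq(8L+2/c)\,\lambda_{m+1}^{\gamma/(\gamma+d)}.
	\]
	\item[(b)] Suppose there are $0\leq\ell\leq k$ and $C>0$ with $\|f^{[\alpha]}\|_\infty\leq C\|f\|$ for all $f\in C^k(\ol\Theta)$ and $|\alpha|\leq\ell$. Then
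	\[
		\max_{|\alpha|,|\beta|\leq\ell}\big\|\partial^{[\alpha,\beta]}r_m\big\|_\infty\leq C^2\,\lambda_{m+1}.
	\]
\end{itemize}
\end{Cor}

\begin{proof}
(a) In \eqref{Eq:Bound} take $\delta=\lambda_{m+1}^{1/(\gamma+d)}$, or let $\delta\to0$ if $\lambda_{m+1}=0$.

(b) Fix $x\in\ol\Theta$ and $|\alpha|\leq\ell$. The function $f=\sum_{j\leq n}e_j^{[\alpha]}(x)\,e_j$ satisfies $\|f\|^2=f^{[\alpha]}(x)\leq C\|f\|$. Letting $n\to\infty$ gives the usual Bessel bound $\sum_j|e_j^{[\alpha]}(x)|^2\leq C^2$. By Theorem \ref{Thrm:Mercer} and the Cauchy-Schwarz inequality, for $|\alpha|,|\beta|\leq\ell$,
\[
	|\partial^{[\alpha,\beta]}r_m(x,y)|
	\leq\lambda_{m+1}\sum_{j>m}\big|e_j^{[\alpha]}(x)\,e_j^{[\beta]}(y)\big|
	\leq C^2\,\lambda_{m+1}.\qedhere
\]
\end{proof}

\begin{Rem}[Comparison of rates]
If $\Theta$ has the cone property and $k-d/2>\ell$, then the hypothesis of (b) holds by the Sobolev embedding theorem \cite[Theorem 5.4]{Adams}. This is the setting of \cite[Corollary 3.8]{Rademacher}, where the bound is $C^2\sum_{j>m}\lambda_j$. Part (b) replaces that sum by its first term. Part (a), under its own hypotheses, also reaches the derivatives of top order.
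\end{Rem}

\section{Application to Integrated Brownian Motion}\label{Sec:Application}

We test \eqref{Eq:Bound} on the running example of \cite{Rademacher}.

\begin{Ex}\label{Ex:IBM}
Let $\Theta=(0,1)$ and $k=1$. The covariance kernel of integrated Brownian motion is
\[
	h(s,t)=\int_0^1(s-z)_+\,(t-z)_+\,dz,
	\qquad\text{with}\qquad\partial^{[1,1]}h(s,t)=\min(s,t).
\]
It satisfies the hypotheses of Theorem \ref{Thrm:Mercer}. Both displayed functions are Lipschitz, and $\nu(\delta)=\delta$ for $\delta\leq1$. Corollary \ref{Cor:Rates}(a) thus gives $\Delta_m=O(\lambda_{m+1}^{1/2})$.

To locate the eigenvalues, let $[Vf](t)=\int_0^tf(z)\,dz$, a contraction on $L^2(\Theta)$, and let $S$ be $V^2$ regarded as a map from $L^2(\Theta)$ to $H^1(\Theta)$. Then $D_0SS^*D_0^*=V^2(V^2)^*$ is the $L^2$-integral operator with kernel $h$. By \eqref{Eq:Testing} and the density of the range of $D_0^*$, it follows that $T_h=SS^*$. So the $\lambda_j$ are the positive eigenvalues of $S^*S$. Those of $V^*V$ are the well-known eigenvalues $\mu_j=(j-\tfrac12)^{-2}\pi^{-2}$ of the Brownian covariance operator $VV^*$. Since
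\[
	\|Vf\|_{L^2}^2\leq\|Sf\|^2=\|V^2f\|_{L^2}^2+\|Vf\|_{L^2}^2\leq2\,\|Vf\|_{L^2}^2,
\]
the min-max principle yields
\begin{equation}\label{Eq:IBM}
	\mu_j\leq\lambda_j\leq2\mu_j,\qquad j\in\N.
\end{equation}
Hence $\Delta_m=O(1/m)$. Conversely, \eqref{Eq:Trace} and \eqref{Eq:IBM} give
\[
	2\Delta_m\geq\sum_{j>m}\lambda_j\geq\sum_{j>m}\mu_j\geq\frac{1}{\pi^2(m+\frac12)}.
\]
Thus $\Delta_m$ has exact order $1/m$, and the exponent in Corollary \ref{Cor:Rates}(a) cannot be raised when $k=d=\gamma=1$.
\end{Ex}

\begin{Rem}[Numerical values]
The $H^1$-eigenvalues tabulated in the appendix of \cite{Rademacher} satisfy \eqref{Eq:IBM} for $j\leq21$. The entries for $22\leq j\leq27$ lie below $\mu_j$, so they cannot be the eigenvalues with those indices, and the faster decay that they suggest does not occur.
\end{Rem}

\end{document}
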